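# DC Decomposition of the Norm of a Vector-Valued Function with Smooth Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a compact group act orthogonally on $\mathbb R^m$, and let $f$ be a vector-valued function of several variables whose polynomial invariants are sufficiently smooth; $f$ itself may be discontinuous. We prove that, on each compact convex set, a single quadratic function makes $\gamma\circ f$ convex for all invariant 1-Lipschitz gauges $\gamma$. The order of smoothness required is finite and depends only on the action. If the invariants have algebraically independent generators, of largest degree $d$, then every order above $2d$ is sufficient and no order below $2d$ is. For analytic invariants, the quadratic function is given explicitly, with an optimal constant that is independent of the group and the dimensions. Examples from location theory and multiple-criteria optimization are included.

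**Key Words.** Difference of convex functions, gauges, semiconvexity, orbit spaces, plurisubharmonic functions, location theory.

## 1. Problem Formulation

Deterministic methods for minimizing a DC function (a difference of two convex functions) work with the two convex terms separately. Hartman (Ref. 1) proved that compositions of DC functions are DC. Blanquero and Carrizosa (Ref. 2) made this constructive for $\gamma\circ f$, where $\gamma$ is a gauge, and for the $k$th largest component of $f$. Their formulas start from a decomposition of each component of $f$.

In many models, the components are not part of the data. Criteria may be given as the roots of a polynomial, a configuration of points by its squared distances, or a Gaussian vector by its covariance. In each case, $f(x)$ is determined only up to an element of a compact group, and what varies smoothly with $x$ is the list of its invariants. We show that, for every compact group, this information suffices to decompose all invariant gauges of $f$.

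Let $G$ be a closed subgroup of $O(m)$. Let $\sigma=(\sigma_1,\dots,\sigma_N)$ be homogeneous generators of its algebra of invariant real polynomials, of degrees $1\le d_1\le\dots\le d_N=d$. The action is *coregular* if the $\sigma_j$ can be taken algebraically independent, and in that case we take them so. Examples are the finite reflection groups and $O(q)$ acting on $q$ vectors of $\mathbb R^q$. We write $C^s$ for $C^{k,\beta}$, where $s=k+\beta$ and $0<\beta\le1$. A function is *semiconvex* if it becomes convex, near each point, on adding a multiple of $|x|^2$.

Fix a compact convex set $X\subset\mathbb R^n$, a number $r>0$, and an arbitrary mapping $f$ from the closed $r$-neighborhood of $X$ into $\mathbb R^m$. For $x\in X$ and a unit vector $e$, put
$$c_{x,e}(t)=\sigma(f(x+rte)),\qquad -1\le t\le 1 .$$
Call $\gamma$ *$L$-admissible* if it is $G$-invariant, convex, and $L$-Lipschitz on an open ball centered at the origin and containing $f(X)$. This includes every invariant gauge whose polar set lies in the ball of radius $L$.

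**Theorem 1.1.** There is a finite number $s_0$, depending only on $G$ and $\sigma$, with the following property. Let $s>s_0$, and suppose that
$$\rho:=\sup_{x,e}\ \max_j\ \|(c_{x,e})_j\|_{C^s[-1,1]}^{1/d_j}<\infty .$$
Then, for every $L$-admissible $\gamma$, a DC decomposition on $X$ is given by
$$\gamma\circ f=g-h,\qquad g=\gamma\circ f+h,\qquad h(x)=CL\rho\,r^{-2}|x|^2, \tag{1}$$
where $C$ depends only on $G$, $\sigma$, $s$. If the action is coregular, one can take $s_0=2d$.

The condition on $\rho$ holds whenever $\sigma\circ f$ is of class $C^s$ on an open set containing the closed $r$-neighborhood of $X$. For analytic data, no unspecified constant remains. Let $\Delta$ denote the open unit disc of $\mathbb C$.

**Theorem 1.2.** Suppose that each $c_{x,e}$ extends to a continuous mapping on $\bar\Delta$, holomorphic in $\Delta$, with values in $\sigma(\{w\in\mathbb C^m:|w|\le R\})$. Then, for every $L$-admissible $\gamma$, the function
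$$\gamma\circ f+LR\,r^{-2}|x|^2$$
is convex on $X$.

The coefficient cannot be reduced by any fixed factor. To see this, take the trivial group, $f(x)=-x^2$, $\gamma(v)=v$, and a short interval $X$ around $0$. The value $2d$ in Theorem 1.1 is optimal for each coregular action separately.

**Proposition 1.1.** Let the action be coregular, and let $0<s<2d$. There are a mapping $f:\mathbb R\to\mathbb R^m$ with $\sigma\circ f\in C^s$ and an invariant gauge $\gamma$ such that $\gamma\circ f$ is not DC near $0$.

Theorem 1.1 has the following coordinate-free form, which is a composition theorem for orbit spaces.

**Corollary 1.1.** Let a Lie group act smoothly and properly on a manifold $P$, and let $\Omega\subset\mathbb R^n$ be open. Let $f:\Omega\to P$ be any mapping such that $\varphi\circ f\in C^\infty$ for all invariant $\varphi\in C^\infty(P)$. If an invariant function $\Gamma$ on $P$ is semiconvex, or locally DC, in local charts, then $\Gamma\circ f$ has the same property.

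Thus, smooth mappings between orbit spaces preserve both classes, whether or not they can be lifted to the manifolds.

The first-order counterpart of Theorem 1.1 is known. Bronshtein (Ref. 3) proved that real roots of polynomials with smooth coefficients are locally Lipschitz when all the roots are real. Parusiński and Rainer (Ref. 4) proved, for every compact group, that $C^{d-1,1}$ curves in $\sigma(\mathbb R^m)$ have locally Lipschitz lifts; see the survey in Ref. 5.

At the second order, the published results known to us concern particular groups or stronger hypotheses. For $G=O(m)$, the semiconvexity of $|f|$ follows, even for $s=4$, from the Fefferman–Phong decomposition of a nonnegative function into squares of $C^{1,1}$ functions (Ref. 6). For permutations, Ref. 7 gives twice differentiable roots along $C^{2m}$ curves. Convexity and DC properties of the roots are known when these are the characteristic roots of a Gårding hyperbolic polynomial, evaluated along an affine or DC mapping (Refs. 8–9). One cannot argue in general by finding a smooth representative of $f$, since Example 3.1 shows that there may be none.

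Two questions are left open. We do not decide the borderline order $s=2d$. For actions that are not coregular, our $s_0$ involves a Łojasiewicz exponent and is not claimed to be optimal.

## 2. Proofs

We extend the gauge to a plurisubharmonic function of the complexified invariants, and then apply the submean inequality on a slit disc. The latter step is a local, quantitative form of the classical convexity of indicator functions (Ref. 10, Section 16.2). Complex variables were also used by Wakabayashi (Ref. 11) to prove Bronshtein's theorem. The extension rests on the minimum principle of Kiselman and Loeb (Refs. 12–13), and on gluing by maxima in the manner of Richberg (Ref. 14).

**2.1. A Convexity Test.**

**Lemma 2.1.** Let $\phi:[-1,1]\to\mathbb R$ be continuous, and let $R,K\ge0$ and $\kappa>2$. Suppose that a continuous function $H:\mathbb C\times\bar\Delta\to\mathbb R$ satisfies the following conditions:

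- (H1) $H(\zeta(p),z(p))$ is subharmonic whenever $\zeta:\Delta\to\mathbb C$ and $z:\Delta\to\Delta$ are holomorphic and $z$ is injective.
- (H2) $H(\zeta,z)\le R|\zeta|$.
- (H3) $H(\zeta,x)\le\phi(x)\operatorname{Re}\zeta+K|\zeta||x|^\kappa$ for $x\in[-1,1]$ and $\operatorname{Re}\zeta\ge0$.
- (H4) $H(1,0)=\phi(0)$.

If $\phi(x)\le\phi(0)+bx-Mx^2$ near $0$ for some $b\in\mathbb R$, then $M\le 2R+C_\kappa K$, where $C_\kappa$ depends only on $\kappa$. If $K=0$, then $M\le R$.

**Proof.** Fix $0<a<1$, and let $0<t<1/4$. Define $z=z(p)\in\Delta$ and $\zeta=\zeta(p)$ by
$$z+\frac1z=\frac1{2t}\Big(p+\frac1p\Big),\qquad \zeta=\frac{1+p^2}{1-az^4}.$$
The function $z$ maps $\Delta$ conformally onto a disc with two real slits. Both functions are continuous on $\bar\Delta$, with $z(0)=0$ and $\zeta(0)=1$. By (H1) and (H4),
$$\phi(0)\le\frac1{2\pi}\int_0^{2\pi}H\big(\zeta(e^{i\theta}),z(e^{i\theta})\big)\,d\theta. \tag{2}$$
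Let $E=\{\theta:|\cos\theta|\ge2t\}$.

Outside $E$, we have $z=e^{i\vartheta}$ with $\cos\theta=2t\cos\vartheta$. Since $|1-az^4|\ge2\sqrt a\,|\sin2\vartheta|$, it follows that
$$|\zeta|\le \frac{t}{\sqrt a\,|\sin\vartheta|},\qquad |d\theta|\le\frac{2t|\sin\vartheta|}{\sqrt{1-4t^2}}\,|d\vartheta| .$$
The complement of $E$ consists of two arcs, on each of which $\vartheta$ covers an interval of length $\pi$. By (H2), its contribution to (2) is at most $2Rt^2/\sqrt a+o(t^2)$ as $t\to0$.

On $E$, the number $z=x$ is real, and
$$\frac{x}{1+x^2}=\frac t{\cos\theta},\qquad |x|\le\frac{2t}{|\cos\theta|},\qquad \operatorname{Re}\zeta=\frac{2\cos^2\theta}{1-ax^4},\qquad|\zeta|=\frac{2|\cos\theta|}{1-ax^4}.$$
Let $d\mu=\operatorname{Re}\zeta\,d\theta/2\pi$ on $E$. Then
$$\int|x|^3d\mu=O\big(t^3\log(1/t)\big),\qquad\int d\mu=1+o(t^2),\qquad\int x\,d\mu=0,\qquad\int x^2d\mu=2t^2+o(t^2).$$
The first estimate follows from the bound on $|x|$, the second from the first, and the third from symmetry. The fourth follows by bounded convergence from
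$$x^2\operatorname{Re}\zeta=2t^2(1+x^2)^2/(1-ax^4).$$
For some $C'$, we have $\phi(x)\le\phi(0)+bx-Mx^2+C'|x|^3$ on all of $[-1,1]$. Hence,
$$\int\phi(x)\,d\mu\le\phi(0)-2Mt^2+o(t^2).$$
Finally, since $\kappa>2$,
$$\int_E|\zeta||x|^\kappa d\theta\le\frac{2(2t)^\kappa}{1-a}\int_E|\cos\theta|^{1-\kappa}d\theta\le\frac{C'_\kappa\,t^2}{1-a}.$$
Insert these estimates and (H3) in (2), divide by $2t^2$, and let $t\to0$. This gives
$$M\le R/\sqrt a+C'_\kappa K/(1-a).$$
Take $a=1/2$ in general, and let $a\to1$ if $K=0$. □

**2.2. Complex Extension of an Invariant Gauge.** For $u\in\mathbb R^m$, put
$$\gamma_u(v)=\max_{k\in G}\langle u,kv\rangle .$$
Let $\mathfrak g$ be the Lie algebra of $G$. The complexification $G_{\mathbb C}=G\exp(i\mathfrak g)=\exp(i\mathfrak g)G$ is an algebraic subgroup of $O(m,\mathbb C)$. Put
$$Z=\sigma(\mathbb C^m),\qquad Y=\sigma(\{w\in\mathbb C^m:|w|\le1\}).$$
We use two facts of invariant theory (Refs. 15–16).

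- (F1) $Z$ is an irreducible algebraic set. The fibers of $\sigma$ are unions of $G_{\mathbb C}$-orbits. Each fiber contains exactly one closed orbit, and this lies in the closure of every orbit in the fiber.
- (F2) For each $w\in\mathbb C^m$, there is $\xi\in\mathfrak g$ such that $\lim_{\tau\to+\infty}e^{i\tau\xi}w$ exists and has a closed orbit. This is the Hilbert–Mumford theorem, with the one-parameter subgroup chosen compatible with $G$.

The set $Y$ is a neighborhood of $0$ in $Z$. Otherwise, there are $y_j\to0$ in $Z$ whose fibers have points $v_j$ of least norm with $|v_j|>1$. A limit point $v$ of $v_j/|v_j|$ satisfies $\sigma(v)=0$ and $|gv|\ge1$ for all $g\in G_{\mathbb C}$, contrary to (F1).

For $|u|\le1$, $\zeta\in\mathbb C$, and $y\in Y$, define
$$\Psi_u(\zeta,y)=\min\{\gamma_u(\operatorname{Re}(\zeta w)):\ \sigma(w)=y,\ |w|\le2\}. \tag{3}$$
Clearly, $\Psi_u(\zeta,y)\le|\zeta|$, and $\Psi_u$ is positively homogeneous in $\zeta$.

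**Lemma 2.2.**

(a) For every $w_0\in\sigma^{-1}(y)$,
$$\Psi_u(\zeta,y)=\inf\{\gamma_u(\operatorname{Re}(\zeta gw_0)):\ g\in G_{\mathbb C},\ |gw_0|<2\}.$$

(b) $\Psi_u$ is continuous. There are $\alpha\in(0,1]$ and $C_0$, independent of $u$, such that
$$|\Psi_u(\zeta,y)-\Psi_u(\zeta,y')|\le C_0|\zeta|\,|y-y'|^\alpha .$$

(c) If $v\in\mathbb R^m$ and $\sigma(v)\in Y$, then $|v|\le1$ and $\Psi_u(1,\sigma(v))=\gamma_u(v)$. Moreover, $\Psi_u(\zeta,\sigma(v))\le\gamma_u(v)\operatorname{Re}\zeta$ when $\operatorname{Re}\zeta\ge0$.

(d) If $\zeta(p)$ and $y(p)\in Y$ are holomorphic on a plane domain, then $\Psi_u(\zeta(p),y(p))$ is subharmonic.

**Proof.** (a) The function $w\mapsto\gamma_u(\operatorname{Re}(\zeta w))$ is convex and $G$-invariant, and so is the norm. The limit in (F2) is the orthogonal projection of $w$ onto $\ker\xi$. This is the mean of the points $e^{\tau\xi}w$, $\tau\in\mathbb R$, so neither function increases on passing to it.

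Consequently, the closed orbit over $y$ contains both a minimizer $w^*$ of (3) and a point $v$ with $|v|\le1$. Replacing $v$ by a $G$-translate, we have $w^*=e^{i\eta}v$ with $\eta\in\mathfrak g$. The function $\tau\mapsto|e^{i\tau\eta}v|^2$ is convex, hence less than $4$ for $0\le\tau<1$. These points tend to $w^*$ and, by (F1), lie in the closure of $G_{\mathbb C}w_0$. Thus, the infimum is at most $\Psi_u(\zeta,y)$. The opposite inequality is clear.

(b) Lower semicontinuity in $(u,\zeta,y)$ follows by compactness. For upper semicontinuity, let $(u_j,\zeta_j,y_j)\to(u,\zeta,y)$. Write $y_j=\sigma(v_j)$ with $|v_j|\le1$, and pass to a subsequence with $v_j\to v$. If $|gv|<2$, then $gv_j$ is feasible in (3) for large $j$. Now, apply (a) with $w_0=v$.

The group $G$ is a real algebraic set, so $\Psi$ is semialgebraic on the compact set given by $|u|\le1$, $|\zeta|\le1$, $y\in Y$. By the Łojasiewicz inequality, a continuous semialgebraic function on a compact set is Hölder continuous (Ref. 17, Section 2.6). Homogeneity in $\zeta$ completes the argument.

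(c) The polynomial $\sum_jw_j^2$ is constant on the fibers of $\sigma$, so $|v|\le1$. Taking $w=v$ in (3) gives the upper bounds. For $\xi\in\mathfrak g$, the function $\tau\mapsto\gamma_u(\operatorname{Re}(e^{\tau\xi}v))$ is subharmonic on $\mathbb C$ and independent of $\operatorname{Re}\tau$. It is therefore convex in $\operatorname{Im}\tau$, and it is even in $\operatorname{Im}\tau$ by complex conjugation. Its minimum is thus $\gamma_u(v)$, and (a) gives the equality.

(d) Let $Z'$ be the Zariski closure of the curve $y(p)$. By generic smoothness, $\sigma$ has local holomorphic sections over a dense Zariski-open subset of $Z'$. The curve stays in this subset except for a discrete set of $p$. Discrete sets are removable for continuous subharmonic functions, so we may assume that $y(p)=\sigma(w(p))$ with $w$ holomorphic.

Using the Haar probability measure, put
$$\gamma^{(j)}(v)=j^{-1}\log\int_Ge^{j\langle u,kv\rangle}dk .$$
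These functions are smooth, convex, invariant, and 1-Lipschitz, and they tend to $\gamma_u$ locally uniformly. Define
$$\Phi_j(p,g)=\gamma^{(j)}\big(\operatorname{Re}(\zeta(p)gw(p))\big)+\big(|gw(p)|/2\big)^{2j}+\|g\|^2/j,\qquad m_j(p)=\min_{g\in G_{\mathbb C}}\Phi_j(p,g),$$
where $\|g\|$ is the Frobenius norm. The $m_j$ are locally uniformly bounded, and they converge pointwise to $\Psi_u(\zeta(p),y(p))$. Indeed, the upper estimate follows from (a). The lower one follows because minimizers $g_j$ satisfy $\limsup|g_jw(p)|\le2$.

It therefore suffices to prove that $m_j$ is subharmonic. This is Loeb's minimum principle, and we recall the argument. The function $\Phi_j$ is smooth, plurisubharmonic, strictly so in $g$, and invariant under $g\mapsto kg$ for $k\in G$. As in (c), it follows that $\tau\mapsto\Phi_j(p,e^{i\tau\xi}g)$ has a positive second derivative for real $\tau$ and $\xi\ne0$. Hence, every critical point in $g$ is a minimizer, nondegenerate modulo $G$.

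Let $g_0$ be a minimizer at $p_0$. By the implicit function theorem, there are minimizers $e^{i\xi(p)}g_0$ for $p$ near $p_0$, with $\xi$ smooth and $\xi(p_0)=0$. Choose $\Lambda\in\mathfrak g\otimes\mathbb C$ such that $\operatorname{Im}((p-p_0)\Lambda)$ is the linear part of $\xi$ at $p_0$. Modulo $G$, the points $e^{(p-p_0)\Lambda}$ and $e^{i\xi(p)}$ differ by $O(|p-p_0|^2)$. Therefore,
$$\Phi_j\big(p,e^{(p-p_0)\Lambda}g_0\big)=m_j(p)+O(|p-p_0|^4).$$
The left-hand side is subharmonic, so the Laplacian of $m_j$ at $p_0$ is nonnegative. □

**2.3. Reduction and Proof of Theorem 1.2.** Let $\gamma$ be $L$-admissible. If $\langle u,\cdot\rangle+b$ supports $\gamma$ at a point of its ball, then $|u|\le L$. By invariance, $\gamma_u+b$ also supports $\gamma$ there. Thus, $\gamma$ is a supremum of such functions, and it suffices to treat $\gamma=\gamma_u$ with $|u|\le1$.

In both theorems, we shall multiply $f$ by a constant so that all the curves $c_{x,e}$ lie in $Y$. For given $x,e$, write
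$$c=c_{x,e},\qquad\phi(t)=\gamma_u(f(x+rte))=\Psi_u(1,c(t)).$$
In particular, $\gamma_u\circ f$ is continuous on every segment of $X$.

Suppose that Lemma 2.1 applies to all these functions $\phi$, and yields $M\le M_0$. Then, $\gamma_u\circ f+M_0r^{-2}|x|^2$ is convex on $X$. Otherwise, convexity would also fail on some segment with a number $M>M_0$ in place of $M_0$. After subtraction of an affine function, we would have a maximum at an interior point $x$ of that segment. This means that $\phi(t)\le\phi(0)+bt-Mt^2$ for small $t$, a contradiction.

To prove Theorem 1.2, we may assume that $R>0$. Replace $f$ by $f/R$, and put
$$H(\zeta,z)=\Psi_u(\zeta,c(z)).$$
By Lemma 2.2, conditions (H1)–(H4) hold with $R=1$ and $K=0$. Hence, $M_0=1$, and the theorem follows. □

For Theorem 1.1, we may assume that $\rho>0$. Replace $f$ by $\varepsilon_0f/\rho$, where $\varepsilon_0\le1$ is a small constant depending only on $G,\sigma,s$. Then, each component of $c$ has $C^s$-norm at most $\varepsilon_0$. Let $T$ be the Taylor polynomial of $c$ at $0$ consisting of the terms of degree less than $s$. We have
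$$|T(z)|\le C\varepsilon_0\quad(z\in\bar\Delta),\qquad|T(t)-c(t)|\le C\varepsilon_0|t|^s\quad(-1\le t\le1). \tag{7}$$
It remains to construct $H$, with $R,K,\kappa$ depending only on $G,\sigma,s$.

**2.4. Proof of Theorem 1.1 for Coregular Actions.** The next lemma holds for every compact group. Its proof follows the slice induction used in Refs. 4 and 18.

**Lemma 2.3.** For each bounded subset of $\mathbb R^m\times Z$, there is $C$ such that, for every $(v,y)$ in this subset, some $w\in\mathbb C^m$ satisfies
$$\sigma(w)=y,\qquad |w-v|\le C|y-\sigma(v)|^{1/d}.$$

**Proof.** Regard $d$ as a fixed upper bound for the degrees of the generators. We use induction on the dimension and then on the number of components of $G$. A change of generators is bi-Lipschitz on bounded sets, and the fixed vectors split off with linear invariants. Thus, we may assume that $0$ is the only fixed vector and that $m\ge1$.

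Let $v_0$ be a real unit vector. Its stabilizer $G'$ is a proper subgroup, which acts on the normal space $V'=(\mathfrak gv_0)^\perp$. Let $\sigma'$ be a minimal system of homogeneous generators for this action. Luna's slice theorem (Ref. 19) gives
$$\sigma(v_0+v')=\chi(\sigma'(v')),$$
where $\chi$ maps a neighborhood of $0$ in $\sigma'(V'\otimes\mathbb C)$ biholomorphically onto a neighborhood of $\sigma(v_0)$ in $Z$. In particular, $\chi$ is bi-Lipschitz near $0$.

The polynomials $\sigma_j(v_0+v')-\sigma_j(v_0)$ therefore span the ideal of $G'$-invariants vanishing at $0$, modulo its square. Hence, their homogeneous parts generate the $G'$-invariants, and $\sigma'$ has degrees at most $d$.

Every real $v$ near $v_0$ has the form $k(v_0+v')$, with $k\in G$ and $v'\in V'$ small. The induction hypothesis now gives the assertion for $(v,y)$ near $(v_0,\sigma(v_0))$. By compactness, there is $\varepsilon_1>0$ such that it holds uniformly when $|v|=1$ and $|y-\sigma(v)|\le\varepsilon_1$.

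In general, by homogeneity, we may assume that $\ell=|v|\le1$ and $0<\eta=|y-\sigma(v)|\le1$. If $\eta\le\varepsilon_1\ell^d$, apply the preceding case to $v/\ell$ and $(y_j/\ell^{d_j})_j$. This gives
$$|w-v|\le C\ell(\eta/\ell^d)^{1/d}=C\eta^{1/d}.$$
If $\eta>\varepsilon_1\ell^d$, then $\ell\le C\eta^{1/d}$ and $|y_j|\le C\eta^{d_j/d}$. Since $Y$ is a neighborhood of $0$ in $Z$, the fiber over $y$ contains a point $w$ with $|w|\le C\eta^{1/d}$, and this point is suitable. □

Now, let the action be coregular, so that $Z=\mathbb C^N$, and let $s>2d$. For small $\varepsilon_0$, we have $T(\bar\Delta)\subset Y$. Put
$$H(\zeta,z)=\Psi_u(\zeta,T(z)).$$
Conditions (H1), (H2), (H4) follow from Lemma 2.2. For real $t$, let $v=f(x+rte)$. By (7) and Lemma 2.3, there is $w$ with $\sigma(w)=T(t)$ and $|w-v|\le|t|^{s/d}$, provided that $\varepsilon_0$ is small. This $w$ is feasible in (3). Hence, (H3) holds with $K=1$ and $\kappa=s/d>2$. □

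**2.5. Proof of Theorem 1.1 for Arbitrary Actions.** In general, $T(z)$ does not lie in $Z$. We replace it by finitely many algebraic branches that do, and glue the resulting values of $\Psi_u$.

By Noether normalization, there is a linear mapping $\pi:\mathbb C^N\to\mathbb C^{\dim Z}$ whose restriction to $Z$ is a finite branched covering. Let $D$ be its degree. For $y\in\mathbb C^N$, let $y_1,\dots,y_D$ be the points of $Z$ having the same projection as $y$, counted with multiplicity. This unordered tuple depends continuously on $y$, and contains $y$ if $y\in Z$. Symmetric polynomials in the tuple are polynomials in $y$; see Ref. 20, Chapter 1.

With $\alpha$ as in Lemma 2.2, we set
$$s_0=2D/\alpha .$$
Given $s>s_0$, choose $\nu>0$ such that
$$\kappa:=(\alpha-D\nu)\,s/D>2 .$$
Let $y_1(z),\dots,y_D(z)$ be the tuple associated with $T(z)$, and put $\delta_j(z)=|y_j(z)-T(z)|$. These numbers are uniformly bounded on $\bar\Delta$.

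*Step 1: Some branch is close to $T(z)$, also for complex $z$.* Regard $\prod_j\lambda(y-y_j)$ as a polynomial in the linear form $\lambda$. Its coefficients $Q_l(y)$ are polynomials vanishing on $Z$. A product of nonzero linear forms is nonzero, so compactness gives
$$\prod_j|y-y_j|\le C\max_l|Q_l(y)| .$$
Since $c(t)\in Z$, (7) implies that $|Q_l(T(t))|\le C\varepsilon_0|t|^s$ on $[-1,1]$. The polynomial $Q_l\circ T$ has bounded degree. Thus, its coefficients are $O(\varepsilon_0)$, and those of order less than $s$ vanish. The same estimate therefore holds on $\bar\Delta$, with a larger $C$.

Fix $\varepsilon_2\le1$ such that $\{y\in Z:|y|\le4\varepsilon_2\}\subset Y$, and put
$$\varepsilon(z)=\varepsilon_2|z|^{s/D}.$$
For $\varepsilon_0$ small enough, we obtain
$$\min_j\delta_j(z)\le\varepsilon(z),\qquad|T(z)|\le\varepsilon_2,\qquad|T(t)-c(t)|\le\varepsilon(t). \tag{8}$$
In particular, $y_j(z)\in Y$ whenever $\delta_j(z)\le3\varepsilon(z)$.

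*Step 2: Gluing.* Choose $A$ with $((3/2)^\nu-1)A\ge4^\alpha C_0$. For $z\ne0$, define
$$\Theta_i(z)=A\,\varepsilon(z)^\alpha\prod_{j\ne i}\max\{1,\delta_j(z)/\varepsilon(z)\}^\nu,$$
$$H(\zeta,z)=\max\{\Psi_u(\zeta,y_i(z))+|\zeta|\Theta_i(z):\ \delta_i(z)\le2\varepsilon(z)\}. \tag{9}$$
Set $H(\zeta,0)=\Psi_u(\zeta,c(0))$. The index set in (9) is nonempty by (8), and
$$A\varepsilon(z)^\alpha\le\Theta_i(z)\le C|z|^\kappa. \tag{10}$$

The branches near the cutoff in (9) are irrelevant. Indeed, suppose that $\frac32\varepsilon\le\delta_i\le3\varepsilon$, and take $j$ with $\delta_j\le\varepsilon$. Then, $\Theta_j\ge(3/2)^\nu\Theta_i$, so Lemma 2.2(b) gives
$$|\zeta|(\Theta_j-\Theta_i)\ge C_0|\zeta|(4\varepsilon)^\alpha\ge\Psi_u(\zeta,y_i)-\Psi_u(\zeta,y_j).$$
Thus, (9) is unchanged if its index set is replaced by any set lying between $\{i:\delta_i\le\frac32\varepsilon\}$ and $\{i:\delta_i\le3\varepsilon\}$. It follows that $H$ is continuous for $z\ne0$. Continuity at $z=0$ follows from (10) and Lemma 2.2(b).

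*Step 3: Conditions (H1)–(H4).* Outside a finite set of values of $z$, in which we include $0$, the algebraic branches $y_j(z)$ can be chosen locally holomorphic. By Step 2, the index set in (9) can be chosen locally constant. There, $\log\varepsilon$ is harmonic and each $\max\{0,\log(\delta_j/\varepsilon)\}$ is subharmonic. Hence, $\log\Theta_i$ is subharmonic.

Along a curve as in (H1), the term $|\zeta|\Theta_i$ is therefore subharmonic. So is $\Psi_u(\zeta,y_i)$, by Lemma 2.2(d). Thus, $H(\zeta(p),z(p))$ is subharmonic outside a finite set, and everywhere by continuity.

Condition (H2) follows from (10), and (H4) holds by definition. For real $t$, every branch used in (9) is within $3\varepsilon(t)$ of $c(t)$. By (10) and Lemma 2.2(b)–(c), for $\operatorname{Re}\zeta\ge0$,
$$H(\zeta,t)\le\Psi_u(\zeta,c(t))+K|\zeta||t|^\kappa\le\phi(t)\operatorname{Re}\zeta+K|\zeta||t|^\kappa .$$
This is (H3), and Theorem 1.1 follows from Section 2.3. □

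**2.6. Proofs of Proposition 1.1 and Corollary 1.1.**

**Proof of Proposition 1.1.** By algebraic independence, $\sigma$ is a submersion at some real $v_0\ne0$. Hence, for a small $\eta>0$, there is a smooth nonvanishing curve $v(\tau)$, $|\tau|\le1$, with $v(0)=v_0$ and
$$\sigma(v(\tau))=\sigma(v_0)+(0,\dots,0,\eta\tau).$$
For small $\epsilon$, the function
$$\gamma(v)=|v|+\epsilon\,\sigma_N(v)|v|^{1-d}$$
is an invariant gauge, because the Hessian of $|v|$ is positive definite on $v^\perp$. Put $\psi(\tau)=\gamma(v(\tau))$. We can arrange that $\psi'(0)\ne0$: take $\epsilon=0$ if $|v(\tau)|$ has nonzero derivative at $0$, and $\epsilon\ne0$ otherwise.

Since $s<2d$, there is a positive integer $b$ with $2b+1>s$ and $(2b+1)d>s(b+1)$. Let
$$f(x)=x^{2b+1}v(\sin x^{-b})\quad(x>0),\qquad f(x)=0\quad(x\le0).$$
For $x>0$, the components of $\sigma\circ f$ are combinations of $x^{(2b+1)d_j}$ and $x^{(2b+1)d}\sin x^{-b}$. By the choice of $b$, their extensions by zero belong to $C^s$.

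At $x_k=(k\pi)^{-1/b}$, we have
$$(\gamma\circ f)'(x_k)=(-1)^{k+1}\,\frac{b\,\psi'(0)}{k\pi}+O(k^{-2}).$$
The derivative thus has infinite variation near $0$, which is impossible for a DC function. □

**Proof of Corollary 1.1.** Fix $x_0\in\Omega$. By the differentiable slice theorem, the orbits near that of $f(x_0)$ correspond to the orbits of its compact stabilizer $G$, acting orthogonally on a ball $B$. Invariant smooth functions with compact support in $B$ extend to invariant smooth functions on $P$.

Testing $f$ with a bump function shows that, for $x$ near $x_0$, the orbit of $f(x)$ meets any prescribed smaller ball, at a point $v(x)$. Testing with cutoffs of the $\sigma_j$ shows that $\sigma\circ v$ is smooth. In particular, $|v(x)|^2$ is smooth.

If $\Gamma$ is semiconvex, apply Theorem 1.1 to $\Gamma|_B+A|\cdot|^2$, on a small ball and with $A$ large. If $\Gamma$ is locally DC, average a decomposition of $\Gamma|_B$ near $0$ over $G$, and apply the theorem to both terms. □

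## 3. Applications

The following problems have objectives built from vector-valued functions for which no DC decomposition is given.

**3.1. Facility Location.**

**Example 3.1.** Let a demand point $\xi_x\in\mathbb R^q$ be Gaussian. Suppose that its mean $\mu(x)$ and its possibly singular covariance $A(x)$ are $C^s$ functions of the design variables $x$, with $s>4$. Then, for any gauge $\gamma$, the expected distance $\mathbb E\,\gamma(y-\xi_x)$ to a facility $y$ is jointly semiconvex in $(x,y)$.

Indeed, let $O(q)$ act on pairs $(a,B)\in\mathbb R^q\times\mathbb R^{q\times q}$ by right multiplication of $B$. The entries of $a$ and the upper triangular entries of $BB^T$ generate the invariants freely, so $d=2$. For a standard Gaussian vector $\xi$, the function $\mathbb E\,\gamma(a-B\xi)$ is convex and invariant. Theorem 1.1 applies to
$$f(x,y)=(y-\mu(x),A(x)^{1/2}).$$

A smooth factor of $A$ need not exist. Choi (Ref. 21) found a positive semidefinite $3\times3$ matrix $A(x)$ of quadratic forms such that $\langle A(x)p,p\rangle$ is not a sum of squares of bilinear forms. If $A=BB^T$ with $B$ differentiable at $0$, the linear part of $B$ would provide such a sum.

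**Example 3.2.** Suppose that demand points $a_1(x),\dots,a_q(x)\in\mathbb R^2$, $q\ge2$, are known only through their squared mutual distances, which are of class $C^s$ with $s>4$. For arbitrary gauges $\gamma_i$, consider the optimal Weber cost in the least favorable orientation,
$$W(x)=\max_{U\in O(2)}\ \inf_{y\in\mathbb R^2}\ \sum_{i=1}^q\gamma_i\big(y-Ua_i(x)\big).$$
This function is semiconvex. To see this, place the centroid at $0$, so that the Gram matrix is of class $C^s$, and regard the $a_i$ as vectors of $\mathbb R^q$. Let $U$ range over all linear contractions from $\mathbb R^q$ to $\mathbb R^2$. By convexity, this does not change $W$, and it defines a convex $O(q)$-invariant function of $q$ vectors. The coregular case of Theorem 1.1 applies.

**3.2. Multiple-Criteria Decision Making.** Suppose that real criteria $f_1,\dots,f_m$ are given through their elementary symmetric functions, which are of class $C^s$ with $s>2m$. Write $f_{(1)}\ge\dots\ge f_{(m)}$ for their ordered values. Take $h$ from (1), for the permutation group and $L=\sqrt m$. Then,
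$$g_0=h,\qquad g_k=f_{(1)}+\dots+f_{(k)}+h$$
are convex on $X$, and $f_{(k)}=g_k-g_{k-1}$. Corollary 1.1 of Ref. 2 now decomposes the goal-programming objective
$$F=\|(f_{(1)}-b_1,\dots,f_{(m)}-b_m)\|_p$$
as
$$F=\Big[F+\sum_{k=1}^m(g_k+g_{k-1})\Big]-\sum_{k=1}^m(g_k+g_{k-1}).$$

Finally, let the output $f(x)$ be a real trigonometric polynomial of fixed degree, determined only up to a time shift. The invariants of this circle action are generated by the real and imaginary parts of products of Fourier coefficients whose frequencies add up to zero. The action is not coregular in general. If these invariants are smooth in $x$, Theorem 1.1 provides one quadratic function $h$ for which $\|f(x)\|_{L_p}+h(x)$ is convex on $X$ for all $1\le p\le\infty$.
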